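# The Price of Disagreement in Deterministic Interference Channels with Inexact Message Passing

Claude

*Autonomous unpublished manuscript*

*Abstract*—Nodes that learn a wireless network by message passing may end up with slightly different copies of its channel gains. We consider a $K$-user linear deterministic interference channel with $q$ signal levels and a known topology. Every transmitter knows every gain to within $\delta\ge1$ levels, and the estimates of any two transmitters differ by at most $\eta$ levels. Each receiver knows its incoming gains and the estimates of the transmitters connected to it. For every topology, we find the smallest worst-case gap to the sum-capacity, up to factors that depend only on $K$. The gap is of order $\delta$ if every cycle of the topology contains at least two direct links, and of order $q$ if some cycle contains exactly one. In all other topologies it is of order $\delta^{1/2}q^{1/2}+\eta^{1/3}q^{2/3}$. In these last topologies, one level of disagreement costs as much as a shared error of $q^{1/3}$ levels.

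## I. INTRODUCTION

A transmitter in a distributed network chooses its rate and codebook from its own view of the channel gains. Two views can differ because they cover different links. They can also differ because they assign different values to the same link, as happens when reports are quantized or become stale. It is then natural to ask which networks tolerate small differences of the second kind.

Differences of the first kind were studied in [1]–[4]. Aggarwal, Avestimehr and Sabharwal [1] considered the deterministic model of [5] with 1.5 rounds of message passing. They showed that some strategy attains the sum-capacity for all gains exactly when every connected component is one-to-many or fully connected. Every gain that a node learns in [1]–[4] is exact. The strategy for a fully connected component relies on this, since all transmitters select their codes from the same channel matrix.

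Differences of the second kind have been studied for multi-antenna Gaussian channels under the name of distributed channel state information. Discrepancies between transmitters reduce the degrees of freedom of joint precoding [6] and of certain alignment schemes [7]. A shared estimate of finite precision is treated in [8] for the symmetric interference channel. It is also known that high-SNR capacity can be discontinuous in the gains [9], [10]. To our knowledge, the loss due to inexact views has not been determined for general topologies.

In this paper, we let message passing run to completion but allow it to be inexact. We determine the order of the worst-case loss for every topology, against all codes. There are three classes of topologies, all of which appear among networks where each transmitter interferes with its two neighbors. With $q$ signal levels and errors of one level, the losses have the following orders for a fixed number of users.

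| Topology | One shared estimate | Separate estimates |
|---|---|---|
| Line | $1$ | $1$ |
| Ring of even length $\ge4$ | $q^{1/2}$ | $q^{2/3}$ |
| Ring of odd length $\ge3$ | $q$ | $q$ |

The two families of [1] fall at opposite ends. One-to-many networks behave like the line, while fully connected networks with three or more users behave like the odd ring.

The linear loss follows from known ideas, namely the even and odd level scheme of [11] and entropy inequalities for sums [10], [12]. The topologies that suffer it are those with an internal conflict in the sense of topological interference management [13]. Our main contribution concerns all the other topologies, and in particular the exponent $2/3$. For these topologies we reduce the coding problem exactly to a linear program over signal levels. Level-by-level entropies were used for two users in [4], and level-by-level allocation solves the many-to-one and one-to-many channels in [14]. The idea of giving each alignment set one generic precoder comes from half-rate schemes such as that in [13].

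Section II formulates the problem. Section III states and proves the classification, with three steps placed in the appendices. Section IV concludes.

## II. PROBLEM FORMULATION

A *topology* is a bipartite graph on transmitters $T_1,\dots,T_K$ and receivers $D_1,\dots,D_K$. Its edge set $E$ contains all the *direct links* $(i,i)$. The other edges are *cross links*, and $I_j=\{i\ne j:(i,j)\in E\}$ is the set of interferers at $D_j$.

A *state* $N=(n_{ij})_{(i,j)\in E}$ assigns a gain in $\{0,\dots,q\}$ to each link. As in [1], a link of the topology may have gain zero. Put $a_{ij}=q-n_{ij}$. Inputs and outputs lie in $\mathbb F_2^q$, and

$$Y_j=\sum_{i:(i,j)\in E}\mathbf S^{a_{ij}}X_i ,$$

where $\mathbf S$ is the down-shift matrix. We number the levels $0,\dots,q-1$, starting from the most significant. Level $k$ of $X_i$ thus arrives on level $k+a_{ij}$ of $Y_j$, and is lost if $k+a_{ij}\ge q$. The sum-capacity with full information is $C(N)$. We write $\|\cdot\|$ for the maximum norm on states and $H(\cdot)$ for entropy.

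Fix nonnegative integers $\delta$, the *error*, and $\eta$, the *disagreement*. A *scenario* consists of a true state $N$ and states $V_1,\dots,V_K$, called *views*, such that

$$\|V_i-N\|\le\delta,\qquad \|V_i-V_j\|\le\eta\qquad\text{for all }i,j.$$

For $\eta=0$ the transmitters share one estimate. For $\eta=2\delta$ the second condition is vacuous.

All nodes know the topology, $q$, $\delta$ and $\eta$. Transmitter $T_i$ knows $V_i$. Receiver $D_j$ knows the true gains of its incoming links and the views of the transmitters connected to it, which corresponds to the last half round in [1]. Our lower bounds on the loss hold even if the receivers know the whole scenario.

**Definition 1.** *A strategy assigns to each user $i$ and view $V$ a rate $R_i(V)$ and, for each block length $n$, a deterministic encoder for $\lceil2^{nR_i(V)}\rceil$ messages. With independent uniform messages, every receiver must have vanishing error probability in every scenario. The loss of the strategy is the maximum over scenarios of*

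$$C(N)-\sum_i R_i(V_i).$$

*The infimum of the loss over all strategies is denoted by $\Lambda(q,\delta,\eta)$.*

## III. LOSS OF DISTRIBUTED STRATEGIES WITH INEXACT MESSAGE PASSING

The *cross graph* is the topology with its direct links removed. It determines three configurations.

**Definition 2.** *A topology is conflicted if some cycle contains exactly one direct link. Equivalently, $T_j$ and $D_j$ lie in the same component of the cross graph for some $j$.*

**Definition 3.** *A topology that is not conflicted is cross-cyclic if its cross graph has a cycle, and cross-acyclic otherwise.*

A topology is therefore cross-acyclic exactly when every cycle contains at least two direct links.

**Theorem 1.** *For every $K$-user topology and all integers $1\le\delta\le q$ and $0\le\eta\le2\delta$,*

$$\Lambda(q,\delta,\eta)=\begin{cases}\Theta(\delta)&\text{if the topology is cross-acyclic,}\\ \Theta\big(\delta^{1/2}q^{1/2}+\eta^{1/3}q^{2/3}\big)&\text{if it is cross-cyclic,}\\ \Theta(q)&\text{if it is conflicted.}\end{cases}$$

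*The implied constants depend only on $K$.*

The proof describes a code by the amount of new information on each level. A *profile* is a function $p:\mathbb Z\to[0,1]$ that vanishes outside $\{0,\dots,q-1\}$. Its *mass* is $|p|=\sum_kp(k)$. Given a state $N$ and profiles $p_1,\dots,p_K$, define for $k\in\mathbb Z$

$$u_j(k)=\max_{i\in I_j}p_i(k-a_{ij}),\qquad \ell_j(k)=p_j(k-a_{jj})+u_j(k),$$

where an empty maximum is zero. The tuple is *feasible for $N$* if, for every $j$,

$$p_j(k)=0\quad(k\ge n_{jj}),\qquad\sum_{k=t}^{q-1}\ell_j(k)\le q-t\quad(0\le t<q).\tag{1}$$

The feasible tuples form a compact convex set. Decreasing the profiles pointwise preserves feasibility.

**Lemma 1.** *Let $\delta,\eta\ge0$.*

*(i) In any topology, every strategy yields profiles $p_i^V$ with $|p_i^V|\ge R_i(V)$ such that $(p_1^{V_1},\dots,p_K^{V_K})$ is feasible for $N$ in every scenario.*

*(ii) Suppose that the topology is not conflicted. For any profiles $p_i^V$ with this feasibility property and any $\epsilon\in(0,1)$, there is a strategy with rates $(1-\epsilon)|p_i^V|$.*

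The lemma is proved in Appendix A. Taking $\delta=\eta=0$ shows that, when the topology is not conflicted,

$$C(N)=\max\Big\{\sum_i|p_i| : (p_1,\dots,p_K)\text{ is feasible for }N\Big\}.\tag{2}$$

*Proof of Theorem 1:* We first prove the lower bounds, and then give the strategies.

**Converse for all topologies.** Suppose that all views are the zero state. The true state may be zero, so all rates must be zero. The true state may also have $n_{11}=\delta$ and all other gains zero. Hence $\Lambda\ge\delta$.

**Converse for cross-cyclic topologies.** Appendix B constructs states in which every nearly optimal profile is close to a square wave. An error in the gains shifts two such waves against each other, which gives the term $\delta^{1/2}q^{1/2}$. Disagreement prevents the transmitters from settling on the same period, which gives the term $\eta^{1/3}q^{2/3}$.

**Converse for conflicted topologies.** Among all paths of cross links that join a receiver to its own transmitter, choose a shortest one:

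$$D_j,\ T_{s_1},\ D_{r_1},\ T_{s_2},\ \dots,\ T_{s_m},\ D_{r_m},\ T_{s_{m+1}},\qquad s_{m+1}=j.$$

Here $m\ge1$, and by minimality the $2m+1$ users $s_i,r_i$ are distinct. Let $N^0$ have gain $q$ on this path and on the direct links of these users, and gain zero elsewhere.

Consider a reliable code for $N^0$, and let $Z_i$ be the codeword of user $s_i$. Up to $o(n)$ terms, Fano's inequality gives, for $1\le i\le m$,

$$nR_{s_i}\le H(Z_i),\qquad nR_{r_i}\le nq-H(Z_i+Z_{i+1}),$$

and also $nR_j\le H(Z_1+Z_{m+1})-H(Z_1)$. Independent vectors $A,B,B'$ satisfy

$$H(A+B')+H(B)\le H(A+B+B')+H(B)\le H(A+B)+H(B+B'),$$

where the second step is $I(A;A+B+B')\le I(A;A+B)$. Applying this to $(Z_1,Z_i,Z_{i+1})$ for $i=2,\dots,m$ and adding, we obtain

$$H(Z_1+Z_{m+1})+\sum_{i=2}^mH(Z_i)\le\sum_{i=1}^mH(Z_i+Z_{i+1}).$$

The rate bounds therefore add up to $C(N^0)\le mq$.

Obtain $N^1$ from $N^0$ by lowering $n_{jj}$ to $q-1$. Let the users $s_i$ send on even levels and the users $r_i$ on odd levels. The signal of user $j$ now reaches $D_j$ on odd levels, so no desired bit meets interference. Hence $C(N^1)\ge mq+\lfloor q/2\rfloor$.

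If all views equal $N^0$, the rates add up to at most $mq$, although the true state may be $N^1$. Together with $\Lambda\ge1$, this gives $\Lambda\ge q/3$.

**Achievability for conflicted topologies.** Remaining silent loses at most $Kq$.

**Achievability for cross-cyclic topologies.** We first make a tuple $p$ that is feasible for $N$ tolerate a change of $d\ge1$ levels in the gains. Put $W=\lceil\sqrt{qd}\,\rceil$ and

$$\bar p_i(k)=\frac1W\sum_{s=0}^{W-1}p_i(k+s),\qquad k\in\mathbb Z.$$

Define $p'=\Phi_dp$ by $p_i'(k)=(\bar p_i(k)-d/W)^+$ for $k\ge0$, and $p'_i(k)=0$ for $k<0$. Then

$$|p_i'|\ge|p_i|-(W-1)-qd/W\ge|p_i|-2\sqrt{qd}.\tag{3}$$

We claim that $p'$ is feasible for every state $N'$ with $\|N'-N\|\le d$. Consecutive values of $\bar p_i$ differ by at most $1/W$, so

$$p_i'(k-a'_{ij})\le\bar p_i(k-a_{ij})\qquad\text{for all }k.$$

For $i=j$ and $k\ge q$ the right side is zero, which gives the first condition in (1). The same inequality shows that $\ell_j'(k)$ is at most the average of $\ell_j(k+s)$ over $0\le s<W$. Since $\ell_j(k)=u_j(k)\le1$ for $k\ge q$, condition (1) gives $\sum_{k=t}^{q-1}\ell_j(k+s)\le q-t$ for every $s\ge0$. This proves the claim. By (2) and (3), it also follows that

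$$|C(N)-C(N')|\le2K\sqrt{qd}\qquad\text{if }\|N-N'\|\le d.\tag{4}$$

We next make the profiles vary slowly with the view. Fix a maximizer $p^*(N)$ in (2) for every state. Let $w=\lceil q^{1/3}\eta^{2/3}\rceil$, and let $\xi$ be uniform on $\{-w,\dots,w\}^E$. Write $[\,\cdot\,]$ for clipping each coordinate to $[0,q]$, and set

$$P^V=\mathbb E\ \Phi_{w+\delta}\,p^*([V+\xi]).$$

If $\|N-V\|\le\delta$, then $[V+\xi]$ is within $w+\delta$ of $N$. By the claim and convexity, $P^V$ is feasible for $N$. By (3) and (4),

$$\sum_i|P_i^V|\ge C(N)-4K\sqrt{q(w+\delta)}.$$

The total variation distance between $V+\xi$ and $V'+\xi$ is at most $K^2\|V-V'\|/(2w+1)$. The same quantity therefore bounds $|P_i^V(k)-P_i^{V'}(k)|$ for every $i$ and $k$.

Transmitter $i$ with view $V$ uses the profile

$$p_i^V(k)=\min_{V':\,\|V'-V\|\le\eta}P_i^{V'}(k).$$

In any scenario $p_i^{V_i}\le P_i^{V_1}$ for all $i$, so the resulting tuple is feasible for $N$. Every state $V'$ in these minima is within $2\eta$ of $V_1$. Lemma 1(ii) now gives

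$$\Lambda\le4K\sqrt{q(w+\delta)}+\frac{2K^3q\eta}{2w+1}\le4K\,\delta^{1/2}q^{1/2}+(6K+K^3)\,\eta^{1/3}q^{2/3}.$$

**Achievability for cross-acyclic topologies.** Appendix C constructs maximizers $P^N$ in (2), and a constant $c$ depending only on $K$, such that

$$\sum_k\ \min_{V:\,\|V-N\|\le d}P_i^V(k)\ \ge\ |P_i^N|-cd\qquad\text{for all }N,\ i,\ d.\tag{5}$$

Transmitter $i$ uses the pointwise minimum of $P_i^V$ over all states $V$ within $\delta$ of its view. The true state $N$ is one of them, so the resulting tuple is feasible for $N$. All of them are within $2\delta$ of $N$. Lemma 1(ii) and (5) give $\Lambda\le2Kc\delta$. ∎

## IV. CONCLUSIONS

We determined, for every known topology of the linear deterministic interference channel, the order of the worst-case sum-rate loss caused by inexact views. The answer depends only on whether the topology has a cycle with exactly one direct link and whether it has a cycle with none. Disagreement between transmitters changes the order of the loss only in the cross-cyclic topologies. There, with errors of one level, it raises the loss from $q^{1/2}$ to $q^{2/3}$.

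The dependence of the constants on $K$ and the corresponding classification for Gaussian channels remain open.

## APPENDIX A
## PROOF OF LEMMA 1

**(i)** Let $X$ be the random codeword of user $i$ with view $V$. Write $X^{(k)}$ for its $n$ bits on level $k$, and $X^{(<k)}$ for all preceding levels. Pass to a subsequence of block lengths along which the finitely many limits

$$p_i^V(k)=\lim\frac1nH\big(X^{(k)}\mid X^{(<k)}\big),\qquad0\le k<q,$$

all exist. Fix a scenario and abbreviate $p_i=p_i^{V_i}$. Every view occurs in some scenario.

By Fano's inequality, the message $M_j$ satisfies $H(M_j\mid Y_j)=o(n)$. The output $Y_j$ is a function of $X_j^{(<n_{jj})}$ and the other codewords, which are independent of $M_j$. Hence $H(M_j\mid X_j^{(<n_{jj})})=o(n)$. It follows that $|p_j|\ge R_j(V_j)$ and that $p_j(k)=0$ for $k\ge n_{jj}$.

Write $Y_j=Z+U$, where $Z=\mathbf S^{a_{jj}}X_j$ and $U$ is the interference. These two terms are independent, so

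$$\begin{aligned}H(Z)+H(U)&=H(Z,Y_j)\le H(Y_j)+o(n)\\&\le H(Z^{(<t)})+H(U^{(<t)})+n(q-t)+o(n).\end{aligned}$$

By the chain rule,

$$\sum_{k=t}^{q-1}\Big[H\big(Z^{(k)}\mid Z^{(<k)}\big)+H\big(U^{(k)}\mid U^{(<k)}\big)\Big]\le n(q-t)+o(n).$$

The first entropy in the bracket is $np_j(k-a_{jj})+o(n)$. For $i\in I_j$, conditioning the second on all codewords except $X_i$ shows that it is at least $np_i(k-a_{ij})-o(n)$. Choosing the best $i$ for each $k$ gives (1).

**(ii)** Let $\mathcal A=\mathbb F_2[z]/(z^q)$. Identify a block of $n$ channel symbols with a vector in $\mathcal A^n$, with level $k$ as the coefficient of $z^k$. Then $\mathbf S$ is multiplication by $z$, and it commutes with every matrix over $\mathcal A$. For a function $f$ with values in $[0,1]$, define

$$\mathcal L(f)=\operatorname{span}_{\mathbb F_2}\{z^ke_\nu:\ 0\le k<q,\ \ 1\le\nu\le(1-\epsilon/2)nf(k)\},$$

where $e_1,\dots,e_n$ is the standard basis.

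For each component of the cross graph, draw an independent uniform matrix from $GL_n(\mathcal A)$. Transmitter $i$ with view $V$ takes its codewords from $G\mathcal L(p_i^V)$, where $G$ is the matrix of its component. This space has dimension at least $(1-\epsilon/2)n|p_i^V|-q$, so it supports the required rate for large $n$.

Fix a scenario and a receiver $j$. Let $G$ and $G'$ be the matrices of the components of $T_j$ and $D_j$. These components differ because the topology is not conflicted. Every interferer of $D_j$ uses $G'$, so the total interference lies in $G'\mathcal L(u_j)$. The desired signal lies in $G\mathcal L(f_j)$, where $f_j(k)=p_j(k-a_{jj})$, and it determines the codeword by the first condition in (1). The receiver knows both spaces. It decodes without error if they meet only in zero.

Say that a vector has *order* $t$ if its first nonzero level is $t$. Such a vector equals $z^tv$, where $v$ has a unit coordinate and is therefore a column of an invertible matrix. Thus $GL_n(\mathcal A)$ preserves order and acts transitively on the vectors of order $t$. There are at least $2^{n(q-t)-1}$ of these vectors.

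By (1), the number of pairs of order-$t$ vectors in $\mathcal L(f_j)\times\mathcal L(u_j)$ is at most $2^{(1-\epsilon/2)n(q-t)}$. Since $(G')^{-1}G$ is uniform, the probability of a nonzero intersection is at most

$$\sum_{t=0}^{q-1}2^{1-\epsilon n(q-t)/2}\le2q\,2^{-\epsilon n/2}.$$

The number of scenarios is finite and does not depend on $n$. For large $n$, a single choice of the matrices therefore works at every receiver in every scenario. ∎

## APPENDIX B
## CONVERSE FOR CROSS-CYCLIC TOPOLOGIES

Fix a strategy with loss $\lambda$, together with its profiles from Lemma 1(i). Take a cycle of cross links

$$T_{s_1},\ D_{r_1},\ T_{s_2},\ \dots,\ T_{s_m},\ D_{r_m},\ T_{s_1},\qquad m\ge2.$$

Its $2m$ users are distinct because the topology is not conflicted.

For integers $1\le h\le g\le q/2$, define a state $N(g,h)$ as follows. The links of the cycle and the direct links of its users have gain $g$, except that

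$$n_{s_1r_1}=g-h,\qquad n_{s_1r_m}=g+h.$$

All other gains are zero.

Form the *level graph*, whose vertices are the pairs (user of the cycle, $k$) with $0\le k<g$. Join $(s,k)$ to $(r,k')$ if the two transmitted levels arrive on the same level of $D_r$. The edges follow the pattern

$$\cdots-(s_1,k-h)-(r_1,k)-(s_2,k)-\cdots-(r_m,k)-(s_1,k+h)-(r_1,k+2h)-\cdots$$

There are $2mg$ vertices and $2mg-2h$ edges, and they form $2h$ disjoint paths. Uncoded bits can be sent on any independent set of vertices. Hence $C(N(g,h))$ is at least the independence number, which is at least $mg$.

Consider any scenario with true state $N(g,h)$, and let $p_i$ be the profiles used in it. Put $y(s_i,k)=p_{s_i}(k)$. Let $y(r_i,k)$ be one minus the largest value of $y$ at a neighbor of $(r_i,k)$. Then $0\le y\le1$, and $y(v)+y(v')\le1$ on every edge. Condition (1) with $t=q-g$ gives $|p_{r_i}|\le\sum_ky(r_i,k)$. Users outside the cycle have rate zero, so

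$$\sum_vy(v)\ge C(N(g,h))-\lambda.\tag{6}$$

We draw two consequences from (6), writing $(\tau_af)(k)=f(k-a)$.

**Alignment.** Call $1-y(v)-y(v')$ the *slack* of the edge $vv'$. Since $\sum_v(2-\deg v)=4h$, the total slack is

$$2mg-2h-2\sum_vy(v)+\sum_v(2-\deg v)\,y(v)\le2\lambda+2h.$$

For $h\le k<g$, the quantity $|p_{s_1}(k-h)-p_{s_2}(k)|$ is at most the sum of the two slacks at $(r_1,k)$. It is nonzero for at most $2h$ other values of $k$. Therefore

$$\|\tau_hp_{s_1}-p_{s_2}\|_1\le2\lambda+4h.\tag{7}$$

**Oscillation.** Suppose that $g/h$ is an odd integer. Let $\omega_h$ be the indicator of the levels $0\le k<g$ for which $\lfloor k/h\rfloor$ is odd. If $\omega_h(k)=1$, both ends of the path through $(s_2,k)$ belong to user $s_1$. If $\omega_h(k)=0$, its ends belong to users $r_1$ and $r_m$. All $2h$ paths have an odd number of vertices, so the independence number is $mg+h$.

For a path $v_0,\dots,v_{2e}$, put $\Delta=e+1-\sum_iy(v_i)$. Deleting $v_{2i}$ leaves $e$ disjoint adjacent pairs. Hence $1-y(v_{2i})\le\Delta$, and then also $y(v_{2i+1})\le\Delta$. In both cases above, it follows that $|p_{s_2}(k)-\omega_h(k)|\le\Delta$ for each vertex $(s_2,k)$ of the path.

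By (6), the nonnegative numbers $\Delta$ add up to at most $\lambda$. Each path contains at most $g/h$ vertices of user $s_2$. Therefore

$$\|p_{s_2}-\omega_h\|_1\le\lambda g/h.\tag{8}$$

**The cost of error.** Let $t=\lfloor\sqrt{q/(58\delta)}\rfloor$. If $t=0$, the bound $\lambda\ge\delta$ already gives $\lambda=\Omega(\sqrt{\delta q})$. Otherwise put

$$h=\delta t,\qquad g=(26t+3)h\le q/2,$$

and suppose that $\lambda\le h/4$.

Let all views equal $N(g,h)$. The true state may be either $N(g,h)$ or $N(g,h+\delta)$, and the same profiles are used in both cases. Applying (7) to each gives

$$\begin{aligned}\|\tau_\delta p_{s_2}-p_{s_2}\|_1&\le\|\tau_\delta(p_{s_2}-\tau_hp_{s_1})\|_1+\|\tau_{h+\delta}p_{s_1}-p_{s_2}\|_1\\&\le4\lambda+12h\le13h.\end{aligned}$$

Repeating this shift $t$ times gives $\|\tau_hp_{s_2}-p_{s_2}\|_1\le13th$. On the other hand, $\|\tau_h\omega_h-\omega_h\|_1=g-h$. By (8),

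$$g-h\le13th+2\lambda g/h\le13th+g/2.$$

Thus $g\le(26t+2)h$, a contradiction. Hence $\lambda>\delta t/4=\Omega(\sqrt{\delta q})$.

**The cost of disagreement.** Assume that $\eta\ge1$. Put $\rho=\lceil\eta/2\rceil$, so that $\rho\le\min(\delta,\eta)$, and let $t=\lfloor(q/\rho)^{1/3}/30\rfloor$. If $t=0$, then $\lambda\ge\delta\ge\rho\ge\rho^{1/3}q^{2/3}/900$. Otherwise put

$$L=108t+1,\quad b=\rho t,\quad h_0=bL,\quad h_1=b(L+2),\quad g=bL(L+2).$$

Then $2g\le2\cdot109\cdot111\,\rho t^3\le q$. Suppose that $\lambda\le h_0/12$.

Let $f_h$ be the profile of user $s_2$ when its view is $N(g,h)$. For $h_0\le h\le h_1-\rho$, let the true state and the views of all other users be $N(g,h)$. The view of $s_2$ may be either $N(g,h)$ or $N(g,h+\rho)$, and user $s_1$ has the same profile in both scenarios. Applying (7) to each gives

$$\|f_h-f_{h+\rho}\|_1\le4\lambda+8h\le9h_1.$$

It takes $2t$ such steps to go from $h_0$ to $h_1$, so

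$$\|f_{h_0}-f_{h_1}\|_1\le18th_1=18tg/L<g/6.$$

Both $g/h_0$ and $g/h_1$ are odd. By (8), applied with exact views, $\|f_{h_i}-\omega_{h_i}\|_1\le g/12$ for $i=0,1$. Consequently

$$\|\omega_{h_0}-\omega_{h_1}\|_1<g/3.\tag{9}$$

We now compute this distance. Put $k'=\lfloor k/b\rfloor$. Since $L$ and $L+2$ are odd, the two waves differ at $k$ exactly when $k'\bmod L$ and $k'\bmod(L+2)$ have different parities. By the Chinese remainder theorem, each pair of residues occurs once for $0\le k'<L(L+2)$. Of these pairs, $(L(L+2)-1)/2$ have different parities. The distance is therefore $(g-b)/2\ge g/3$, contradicting (9).

Hence $\lambda>h_0/12\ge9\rho t^2=\Omega(\eta^{1/3}q^{2/3})$. The two lower bounds together give the cross-cyclic converse. ∎

## APPENDIX C
## STABLE OPTIMAL PROFILES FOR CROSS-ACYCLIC TOPOLOGIES

We prove (5) by finding optimal profiles that consist of a few intervals whose endpoints move slowly with the gains.

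**Real levels.** Let $\theta=(q,(a_{ij}))$ range over the real cone $\mathcal C$ defined by $0\le a_{ij}\le q$. Consider measurable functions $p_i:\mathbb R\to[0,1]$ that vanish outside $[0,q-a_{ii})$ and satisfy $\int_t^q\ell_j\le q-t$ for all $j$ and all real $t\le q$.

For integer $\theta$, a feasible discrete tuple gives such functions through $x\mapsto p_i(\lfloor x\rfloor)$. Conversely, averaging over the intervals $[k,k+1)$ gives a feasible discrete tuple, because a maximum of averages is at most the average of the maximum. Both operations preserve mass, so the largest total mass is again $C(N)$.

The cross graph is a forest. By working outward from a root of each component, we can choose linear forms $\alpha_i,\beta_j$ in $\theta$ with $a_{ij}=\alpha_i-\beta_j$ on every cross link. Put $\gamma_j=\alpha_j-a_{jj}$ and $\pi_i(x)=p_i(x-\alpha_i)$. Feasibility now says that $\pi_j$ vanishes outside $[\alpha_j,q+\gamma_j)$ and that

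$$\int_{t+\gamma_j}^{q+\gamma_j}\pi_j+\int_{t+\beta_j}^{q+\beta_j}\max_{i\in I_j}\pi_i\le q-t\qquad(t\le q).\tag{10}$$

**Packing.** Call the $3K$ forms $\alpha_j$, $q+\gamma_j$, $q+\beta_j$ the *marks*, and sort their values as $b_1\le\dots\le b_{3K}$. Let $\mu_{il}$ be the integral of $\pi_i$ over the cell $[b_l,b_{l+1})$. To *pack* a tuple is to replace each $\pi_i$, on each cell, by the indicator of $[b_l,b_l+\mu_{il})$.

Packing preserves the masses and the support conditions. To check (10), fix a set $I$ of users and a point $x$ in cell $l$. The function $\max_{i\in I}\pi_i$ is at most one, and its integral over the cell is at least $\max_{i\in I}\mu_{il}$. Hence

$$\int_x^{b_{l+1}}\max_{i\in I}\pi_i\ge\Big(b_l+\max_{i\in I}\mu_{il}-x\Big)^+,$$

with equality after packing. Both integrals in (10) end at a mark, so packing does not increase them. Some optimal tuple is therefore packed.

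**A finite linear program.** Describe a packed tuple by the vector $y$ with coordinates $y_{i,b}=\int_{-\infty}^b\pi_i$, indexed by users $i$ and unsorted marks $b$. Let $F(\theta)$ be the set of vectors that describe feasible packed tuples. It is bounded and contains zero.

Cover $\mathcal C$ by finitely many closed polyhedral cones with the following property. On each cone the order of the marks is fixed, and so is, for each $j$, the joint order of the numbers $b-\gamma_j$ and $b-\beta_j$ as $b$ runs over the marks. Call these numbers the *test points* of $j$. One of them is $q$.

Fix one cone. There $\mu_{il}=y_{i,b_{l+1}}-y_{i,b_l}$ is linear in $y$. The conditions $y_{i,b_1}=0$ and $0\le\mu_{il}\le b_{l+1}-b_l$ are linear in $(y,\theta)$, as are the support conditions. For a packed tuple and $x\le b_e$,

$$\int_x^{b_e}\max_{i\in I}\pi_i=\sum_{l<e}\Big(b_l+\max_{i\in I}\mu_{il}-\max(x,b_l)\Big)^+.$$

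The left side of (10) is thus convex in $t$ between consecutive test points, and constant below the least one. It suffices to impose (10) at the test points that are at most $q$.

At a test point, each term $\max(x,b_l)$ is a linear form on the cone. Condition (10) then bounds a sum of maxima of linear forms by a linear form, which amounts to finitely many linear inequalities. Hence

$$F(\theta)=\{y:Ay\le B\theta\},$$

where the matrices $A$ and $B$ depend only on the cone.

**A Lipschitz choice.** Define $y(\theta)\in F(\theta)$ by first maximizing the total mass, and then maximizing the coordinates one after another in a fixed order.

By linear programming duality, a finite value $\max\{v\cdot y:Ay\le d\}$ is the minimum of finitely many linear functions of $d$, determined by $A$ and $v$. The first maximum is therefore Lipschitz in $\theta$ on each cone. Requiring that it be attained adds one inequality with a Lipschitz right side. By induction, every coordinate of $y(\theta)$ is Lipschitz on each cone.

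The definition of $y(\theta)$ does not refer to the cones, and every segment in $\mathcal C$ splits into finitely many segments that each lie in one cone. So $y(\theta)$ is Lipschitz on all of $\mathcal C$.

The numbers $b_l$ and $y_{i,b_l}$ are the $l$-th smallest of the marks and of the $y_{i,b}$, respectively, so they are Lipschitz too. The selected $p_i$ is therefore the indicator of $3K-1$ disjoint, possibly empty, intervals

$$[\,b_l-\alpha_i,\ b_l-\alpha_i+\mu_{il}\,)$$

whose endpoints are $c'$-Lipschitz in $\theta$. There are finitely many $K$-user topologies, so $c'$ may be taken to depend only on $K$.

For a state $N$, obtain $P_i^N$ by averaging this indicator over the intervals $[k,k+1)$. If $\|V-N\|\le d$, each interval for $V$ contains the corresponding interval for $N$ shortened by $c'd$ at both ends. Thus all the profiles $P_i^V$ with $\|V-N\|\le d$ dominate one common profile of mass at least $|P_i^N|-6Kc'd$. This proves (5) with $c=6Kc'$. ∎
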